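# Boosting for Dynamical Systems That Do Not Forget

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for boosting controllers assume that the system forgets its past. We determine what boosting achieves without this assumption, for every known, controllable linear system with no redundant inputs. The booster has unconstrained actions and faces an oblivious adversary. It makes on average $N$ black-box calls per round to a randomized weak learner with sublinear expected regret for linear losses in the action. It competes with every convex combination of policies whose trajectory is bounded in mean square.

Suppose the spectral radius is one and the largest Jordan block on the unit circle has size $k$. Then the optimal long-run average regret is $\Theta(N^{-1/(2k)})$ for the standard quadratic cost. For adversarial convex Lipschitz costs it is $\Theta(N^{-1/(4k-2)})$, up to a factor $\log N$ when $k=1$. If the spectral radius exceeds one, the worst-case average regret stays above a constant independent of $N$.

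## 1 Introduction

Online boosting combines $N$ weak learners into one that competes with the best committee of predictors. For smooth losses it pays order $1/N$ per round, and this is optimal [4].

Agarwal, Brukhim, Hazan and Lu [1] extended the method to dynamical systems. They assume that actions older than $H$ rounds have a negligible effect, and pay order $H/N$ per round.

Many basic systems violate this assumption. A tank integrates its inflow, and a free mass integrates force twice. On such systems the errors of the weak learners accumulate forever. The booster can add stabilizing feedback, but it does not know which state to steer toward: the weak learners suggest actions, and do not report where the best committee would be.

In this paper we ask how many weak learners are needed when the system does not forget. We show that boosting remains possible exactly up to the boundary of stability, and that on the boundary its rate is determined by the Jordan form.

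### 1.1 Our contributions

We consider a known system $x_{t+1}=Ax_t+Bu_t+w_t$, where $(A,B)$ is controllable and $B$ has full column rank. The weak learner predicts bounded actions, and the booster may play any action. The booster competes with the committees whose trajectories are bounded in mean square.

Let $\rho(A)$ be the spectral radius, and let $k$ be the size of the largest Jordan block with an eigenvalue of modulus one. The table gives the order $\varepsilon(N)$ of the optimal long-run average regret with $N$ calls per round on average.

| System | Quadratic cost | Smooth costs | Lipschitz costs |
|---|---|---|---|
| $\rho(A)<1$ | $N^{-1}$ | $N^{-1}$ | $N^{-1/2}$ |
| $\rho(A)=1$ | $N^{-1/(2k)}$ | $N^{-1/(4k-2)}$ † | $N^{-1/(4k-2)}$ † |
| $\rho(A)>1$ | $1$ | $1$ | $1$ |

**Table 1.** Upper bounds are in Theorem 3.5 and lower bounds in Theorem 3.6. Constants depend on $(A,B)$. † When $k=1$, the upper bound has an extra factor $\log N$.

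The first row has the rates familiar from boosting without state. The other two rows are our main results.

The upper bounds use a boosting algorithm for general losses with memory (Theorem 3.3). Its leading term depends only on the curvature of the total loss in a *single* decision. We apply it after filtering the committee's suggestions, which makes the memory finite and independent of the horizon. The frequencies removed by the filter are supplied by the booster itself.

### 1.2 Applications

With quadratic cost, average regret $\epsilon$ takes $\Theta(\epsilon^{-1})$ calls per round on a stable system, $\Theta(\epsilon^{-2})$ on an integrator, and $\Theta(\epsilon^{-4})$ on a double integrator. With adversarial smooth costs, the double integrator takes $\Theta(\epsilon^{-6})$. On the linearized inverted pendulum, no number of calls suffices in the worst case.

The results also explain the role of pre-stabilization. The linear controllers in [1, 2] learn the offset $u_t-Kx_t$ for a fixed stabilizing $K$. A weak learner for these offsets is a weak learner for the stable system $A+BK$, so the first row applies. Our lower bounds show that this choice has to be built into the weak learner. When $\rho(A)\ge1$, no black-box method recovers the rate $1/N$ from a learner that predicts actions.

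### 1.3 Related work

**Boosting.** Beygelzimer et al. [4] prove matching $T/N$ bounds for smooth losses without state. Their lower bound, like ours, uses a randomized weak learner. They observe that in their setting one copy of a deterministic learner suffices. Later work treats nonsmooth losses by smoothing [7], bandit feedback [5] and probabilistic forecasting [12], all without state. To our knowledge, the best bounds with state are those of [1], and both versions of that paper require bounded memory.

**Online learning with memory.** We use the framework of [3]. Algorithm 1 is an online version of the block-coordinate Frank–Wolfe method of Lacoste-Julien et al. [11], whose step sizes and recursion we adopt. Our blocks are residue classes of time, as in the reduction for delayed feedback of [14].

**Prediction and control in dynamical systems.** Xu [15] obtains regret bounds without stability when the algorithm can simulate the trajectories of the benchmark policies. Our results quantify the cost of having only weak access to their actions. Cancelling marginal modes by a polynomial filter is common in prediction [13], and merging two signals across frequency bands is classical complementary filtering [8]. We also use kernel gradient descent [9].

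The exponent $1/(2k)$ is familiar from the asymptotics of Kalman filters and regulators [10]. Our quadratic lower bound combines completion of squares with the van Trees argument [6], as is done for adaptive control in [16].

## 2 Setting and definitions

**Online regression with memory.** In round $t$ the player sees a context $o_t$ and picks $y_t$ in a compact convex set $\mathcal Y\ni0$ of diameter $D$. It then receives a loss $\ell_t$ that depends on its last $H$ decisions. The total loss is
$$\Lambda(y)=\sum_{t=1}^T\ell_t(y_t,\dots,y_{t-H+1}).$$
All sequences vanish for $t\le0$. Let $\mathcal F$ be a class of maps from contexts to $\mathcal Y$. We identify $f\in\operatorname{conv}(\mathcal F)$ with the sequence $f_t=f(o_t)$.

**Online control.** The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,\qquad |w_t|\le1,$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The player sees $o_t$ and $x_t$, chooses $u_t$, and then receives a cost function $c_t$. It pays $c_t(e_t)$, where $e_t=(x_t,u_t)$. Contexts, disturbances and costs are fixed before play. A context may contain the time and all past disturbances.

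We consider three classes of costs.

- *Quadratic:* $c_t(x,u)=|x|^2+|u|^2$.
- *Lipschitz:* each $c_t$ is convex and 1-Lipschitz.
- *Smooth:* each $c_t$ is convex, 1-Lipschitz and has a 1-Lipschitz gradient.

Policies take values in $\mathcal Y=[-1,1]^m$. For an action sequence $y$, let $e^y=(x^y,y)$ be its trajectory under the given disturbances. We call $f\in\operatorname{conv}(\mathcal F)$ *admissible* if $\sum_{t\le T}|e_t^f|^2\le T$, and define
$$\mathrm{Regret}(f)=\mathbb E\sum_{t=1}^Tc_t(e_t)-\sum_{t=1}^Tc_t(e^f_t).$$

**Online boosting.** A booster knows $(A,B)$ and $T$, but has access to $\mathcal F$ only through independent copies of a weak learner. It may request predictions on contexts revealed so far, and may pass the copies any losses. It has *budget* $N$ if it requests at most $NT$ predictions in total.

**Notation.** We write $|\cdot|$ for Euclidean and operator norms, and $|v|_P^2=v^\top Pv$. The positive constants $c,C$ depend only on $(A,B)$ and may change between occurrences. A quantity $C_N$ is at most $CN^C$.

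## 3 Main results

### 3.1 Boosting for Coordinate-Smooth Losses

**Assumption 3.1.** The weak learner $\mathcal A$ predicts in $\mathcal Y$. There is a nondecreasing $R\ge0$ such that, for every $f\in\mathcal F$ and every fixed sequence $(o_t,g_t)_{t\le T'}$ with $|g_t|\le1$,
$$\mathbb E\sum_{t=1}^{T'}\langle g_t,\mathcal A(o_t)-f(o_t)\rangle\le R(T').$$
By linearity, the same bound holds for $f\in\operatorname{conv}(\mathcal F)$.

**Assumption 3.2.** The losses are convex and differentiable, and $|\nabla_t\Lambda|\le G$ on $\mathcal Y^T$. Whenever $y$ and $y'$ differ only in round $t$,
$$\Lambda(y')\le\Lambda(y)+\langle\nabla_t\Lambda(y),y_t'-y_t\rangle+\frac\beta2|y'_t-y_t|^2 .$$

**Theorem 3.3.** Under Assumptions 3.1 and 3.2, Algorithm 1 requests at most $N(T+H)$ predictions. For every $f\in\operatorname{conv}(\mathcal F)$, its decisions satisfy
$$\mathbb E\Lambda(y)-\Lambda(f)\le\frac{2\beta D^2T}{N}+\frac{4(\Lambda(0)-\Lambda(f))_+}{N^2}+HG\,R(\lceil T/H\rceil).$$

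If each $\ell_t$ is $\beta_0$-smooth, then $\beta\le H\beta_0$, so the leading term is never worse than that of [1]. It can be much smaller. For quadratic costs, $\beta$ is governed by the $L^2$ norm of the transfer function, whereas the full curvature of $\Lambda$ is governed by its $L^\infty$ norm.

---

**Algorithm 1** Interleaved Boosting

1. For $j=0,\dots,NH-1$, create a copy $\mathcal A_j$, draw an independent uniform residue $r_j$ modulo $H$, and set $\gamma_j=\frac{2H}{j+2H}$.
2. For $t=1,\dots,T$:
   1. Receive $o_t$ and set $y^0_t=0$.
   2. For each $j$ in order, set $y_t^{j+1}=(1-\gamma_j)y^j_t+\gamma_j\mathcal A_j(o_t)$ if $t\equiv r_j$, and $y_t^{j+1}=y_t^j$ otherwise.
   3. Output $y_t=y_t^{NH}$ and receive $\ell_t$.
   4. If $i=t-H+1\ge1$, pass the linear loss $\nabla_i\Lambda(y^j)/G$ to each $\mathcal A_j$ with $r_j\equiv i$.

---

*Proof.* The gradient $\nabla_i\Lambda(y^j)$ is known at the end of round $i+H-1$, before the next prediction of $\mathcal A_j$. Each copy predicts at most $\lceil T/H\rceil$ times, which gives the bound on requests.

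Condition on $r_0,\dots,r_j$ and on the randomness of $\mathcal A_0,\dots,\mathcal A_{j-1}$. This fixes $y^j$ and the whole input sequence of $\mathcal A_j$, so Assumption 3.1 applies.

No loss involves two rounds of the same residue class. Hence the change in $\Lambda$ at step $j$ is the sum of the changes caused by the updated rounds separately. With $\bar R=GR(\lceil T/H\rceil)$, the conditional expectation of $\Lambda(y^{j+1})$ is therefore at most
$$\Lambda(y^j)+\sum_{t\equiv r_j}\Big(\gamma_j\langle\nabla_t\Lambda(y^j),f_t-y^j_t\rangle+\frac{\gamma_j^2\beta D^2}{2}\Big)+\gamma_j\bar R .$$
Define $\Delta_j=\mathbb E\Lambda(y^j)-\Lambda(f)-H\bar R$. Averaging over $r_j$ and using convexity gives
$$\Delta_{j+1}\le\Big(1-\frac{\gamma_j}{H}\Big)\Delta_j+\frac{\gamma_j^2\beta D^2T}{2H}.$$
Let $a_j=(j+2H-2)(j+2H-1)$. Then $a_{j+1}(1-\gamma_j/H)=a_j$ and $a_{j+1}\gamma_j^2\le4H^2$. Telescoping gives
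$$a_{NH}\Delta_{NH}\le a_0\Delta_0+2NH^2\beta D^2T.$$
The theorem follows from $a_0\le4H^2$ and $a_{NH}\ge N^2H^2$. ∎

### 3.2 Optimal Rates for Linear Systems

**Assumption 3.4.** The pair $(A,B)$ is controllable, and $B$ has full column rank.

In both theorems below, fix one of the three cost classes and let $\varepsilon(N)$ be the corresponding entry of Table 1.

**Theorem 3.5.** Under Assumption 3.4, for $N\ge2$ and $T\ge C_N$ there is a booster with budget $N$ and the following guarantee. For every weak learner satisfying Assumption 3.1, every instance and every admissible $f\in\operatorname{conv}(\mathcal F)$,
$$\mathrm{Regret}(f)\le C\,\varepsilon(N)\,T+C_NR(T).$$
For the entries marked †, the first term is multiplied by $\log N$ when $k=1$.

**Theorem 3.6.** Under Assumption 3.4, let $N\ge2$ and $T\ge CN^2$. For every booster with budget $N$, there are a class $\mathcal F$, a randomized weak learner satisfying Assumption 3.1 with $R\equiv0$, an instance and an admissible $f\in\mathcal F$ such that
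$$\mathrm{Regret}(f)\ge c\,\varepsilon(N)\,T.$$
If $\rho(A)>1$, it suffices that $T\ge C\log N$.

## 4 Boosting for Controlling Marginally Stable Systems

By controllability, fix $K$ with $(A+BK)^n=0$. Playing $u_t=Kx_t$ keeps the trajectory bounded and has regret at most $CT$. This proves Theorem 3.5 when $\rho(A)>1$.

From now on assume $\rho(A)\le1$, and put $k=0$ if $\rho(A)<1$. We always run Algorithm 1 with parameter $\lfloor N/2\rfloor$, which respects the budget when $T\ge H$.

### 4.1 A Filter That Makes the Memory Finite

Let $z$ denote the delay operator, so that polynomials in $z$ act as causal filters. For a matrix function $\Phi$, let $\|\Phi\|_p$ be the $L^p$ norm of $|\Phi(z)|$ on the unit circle with normalized measure. The transfer function from actions to trajectories is
$$W(z)=\begin{bmatrix}z(I-zA)^{-1}B\\ I\end{bmatrix}.$$
Let $Z$ be the set of reciprocals of the eigenvalues of modulus one. Write $d(z)=\operatorname{dist}(z,Z)$, with $d\equiv1$ if $Z$ is empty.

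**Lemma 4.1.** For $0<\eta\le\frac12$ there is a real polynomial $s$ of degree at most $C\eta^{-1}\log(1/\eta)$ such that $s(z)(I-zA)^{-1}$ is a polynomial and, on the unit circle,
$$|s|\le1+C\eta,\qquad|1-s|\le\frac{C\eta}{\eta+d},\qquad|s\,(I-zA)^{-1}|\le\frac{C}{(\eta+d)^{k}} .$$

*Proof.* Take $L=\lceil C\eta^{-1}\log(1/\eta)\rceil$, so that $(1-\eta)^L\le\eta$ and $|\lambda|^L\le\eta$ for every eigenvalue with $|\lambda|<1$. For these eigenvalues let $s_\lambda=1-(\lambda z)^L$, which is within $\eta$ of one. For $|\lambda|=1$, define the polynomial
$$s_\lambda(z)=\frac{1-\lambda z}{1-(1-\eta)\lambda z}\,\Big(1-\big((1-\eta)\lambda z\big)^L\Big).$$
Put $d_\lambda=|1-\lambda z|\ge d$. On the circle,
$$|1-(1-\eta)\lambda z|^2=\eta^2+(1-\eta)d_\lambda^2 .$$
The numerator and denominator of the fraction differ by $\eta\lambda z$. Hence
$$|s_\lambda|\le\min\Big\{1+C\eta,\ \frac{Cd_\lambda}{\eta+d_\lambda}\Big\},\qquad|1-s_\lambda|\le\frac{C\eta}{\eta+d_\lambda}.$$

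Let $s=\prod_\lambda s_\lambda^{k_\lambda}$, where the product is over distinct eigenvalues and $k_\lambda$ is the size of the largest Jordan block of $\lambda$. This polynomial is real and satisfies the first two bounds. It is divisible by $\prod_\lambda(1-\lambda z)^{k_\lambda}$, so it clears the poles of $(I-zA)^{-1}$. The third bound follows from
$$|(I-zA)^{-1}|\le C+C\sum_{|\lambda|=1}d_\lambda^{-k_\lambda}.\qquad∎$$

Integrating these bounds gives $\|1-s\|_2^2\le C\eta$. For $k\ge1$ it also gives
$$\|sW\|_\infty\le C\eta^{-k},\qquad\|sW\|_2^2\le C\eta^{1-2k},\qquad\|sW\|_1\le\begin{cases}C\log(1/\eta)&k=1,\\C\eta^{1-k}&k\ge2.\end{cases}\tag{4.1}$$
For $k=0$, all three norms are at most $C$.

### 4.2 Proof of Theorem 3.5 for the Quadratic Cost

We replace the frequencies removed by $s$ with those of a fixed controller, chosen to be optimal at the points of $Z$.

**The fixed controller.** A sequence $e$ is a trajectory exactly when $\Gamma e=zw$, where $\Gamma(z)=[\,I-zA,\ -zB\,]$. By controllability, $\Gamma$ has full row rank on the circle, so its pseudoinverse $\Gamma^+$ is smooth there.

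The set $Z$ is finite and closed under conjugation, so some real matrix polynomial $Q$ agrees with $\Gamma^+$ on $Z$. Define
$$\Psi=Q+\begin{bmatrix}I\\K\end{bmatrix}\big(I-z(A+BK)\big)^{-1}(I-\Gamma Q).$$
This is a real polynomial with $\Gamma\Psi=I$, and $\Psi=\Gamma^+$ on $Z$. Consequently $|\Psi-\Gamma^+|\le Cd$ on the circle.

**The booster.** Given suggestions $y\in\mathcal Y^T$, let
$$e(y)=s\,e^y+(1-s)\Psi zw.$$
Then $\Gamma e(y)=zw$, and $e_t(y)$ depends only on $y_1,\dots,y_t$ and $w_1,\dots,w_{t-1}$. The booster realizes this trajectory by playing its action component.

The suggestions come from Algorithm 1, run on the losses $\ell_t=c_t(e_t(y))$. Since $e(y)=e(0)+sWy$, these losses have memory $H=1+\deg(sW)$. Parseval's identity gives $\beta\le2\|sW\|_2^2$. By Lemma 4.1, $e(y)$ is a finite filter of the bounded sequences $y$ and $w$, with degree and coefficients polynomially bounded in $1/\eta$. The same bound therefore holds for $H$ and $G$.

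**The comparator.** Through round $T$ we have $e(f)=Se^f$, where $S=sI+(1-s)\Psi\Gamma$. The matrix $\Pi=\Gamma^+\Gamma$ is an orthogonal projection, and
$$S=\Pi+s(I-\Pi)+(1-s)(\Psi-\Gamma^+)\Gamma .$$
Thus $|S|\le\max\{1,|s|\}+C|1-s|\,d\le1+C\eta$. By causality, Parseval's identity and admissibility,
$$\Lambda(f)\le\sum_{t\le T}|e^f_t|^2+C\eta T.$$
Also, $e(0)=e(f)-sWf$ gives $\Lambda(0)\le C\eta^{-2k}T$.

For $k\ge1$, Theorem 3.3 and (4.1) now yield
$$\mathrm{Regret}(f)\le CT\Big(\eta+\frac{\eta^{1-2k}}{N}+\frac{\eta^{-2k}}{N^2}\Big)+HG\,R(T).$$
Choose $\eta=\frac12N^{-1/(2k)}$. For $k=0$ the bracket is replaced by $\eta+N^{-1}+N^{-2}$, and we choose $\eta=\frac1{2N}$. ∎

The same booster handles smooth costs when $\rho(A)<1$. In that case $\|S-I\|_\infty\le C\eta$, so the Lipschitz property gives $\Lambda(f)\le\sum_tc_t(e^f_t)+C\eta T$. Moreover $\beta\le C$ and $\Lambda(0)-\Lambda(f)\le CT$. Taking $\eta=\frac1{2N}$ gives the rate $1/N$.

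The remaining entries of Theorem 3.5 follow from the Lipschitz case, which is proved in Appendix A.1.

## 5 Lower Bounds

All our instances use the contexts $o_t=t$ and a class $\mathcal F=\{f\}$ with $|e^f_t|\le\frac12$. On context $t$, the weak learner returns a fresh vector in $\{\pm1\}^m$ with independent coordinates and mean $f_t$. It ignores its feedback and satisfies Assumption 3.1 with $R\equiv0$.

We draw the instance at random and bound the expected regret. A fixed hard instance then exists by averaging.

### 5.1 Trajectories Driven by Small Actions

A *probe* is a possibly complex trajectory $(\bar x,\bar u)$ with $\bar x_1=0$ and no disturbances.

**Lemma 5.1.** Suppose $A$ has a Jordan block of size $k$ with eigenvalue $\lambda$, where $|\lambda|=1$. There is an eigenvector $v$ such that, for every integer $\tau\ge1$, some probe has the following properties:

- $|\bar x_t|\le C$ and $|\bar u_t|\le C\tau^{-k}$ for all $t$;
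- for $t\ge n+k\tau$, we have $\bar u_t=0$ and $\bar x_t=\lambda^{t-n-k}v$.

*Proof.* Choose $v'$ such that $v=(A-\lambda I)^{k-1}v'$ is an eigenvector. Steer the state to $v'$ in $n$ steps, and play zero afterwards. Apply $(1-\lambda z)^{k-1}$ to this probe. The result is bounded, because from round $n+k$ on it has zero actions and state $\lambda^{t-n-k}v$.

Now apply the averaging filter $\phi=\tau^{-1}\sum_{j<\tau}(\lambda z)^j$ a total of $k$ times. This preserves the bound and leaves the probe unchanged from round $n+k\tau$ on. The combined filter is
$$(1-\lambda z)^{k-1}\phi^k=\tau^{1-k}\big(1-(\lambda z)^\tau\big)^{k-1}\phi ,$$
whose coefficients have modulus at most $2^{k-1}\tau^{-k}$. The original probe has at most $n$ nonzero actions, so $|\bar u_t|\le C\tau^{-k}$. ∎

### 5.2 Proof of Theorem 3.6 for the Quadratic Cost

In this subsection $\varepsilon$ is the entry in the quadratic column of Table 1.

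Let $P\succeq I$ be the stabilizing solution of the Riccati equation for this cost. Put $\Omega=I+B^\top PB$ and $K_*=-\Omega^{-1}B^\top PA$. We use the standard facts [10] that $\rho(A+BK_*)<1$ and that
$$|x|^2+|u|^2+|Ax+Bu|_P^2-|x|_P^2=|u-K_*x|_\Omega^2\qquad\text{for all }x,u.\tag{5.1}$$

**The instance.** Draw all coordinates of $q_t,\xi_t\in\mathbb R^m$ independently from the density $a\mapsto\delta^{-1}\cos^2(\pi a/2\delta)$ on $[-\delta,\delta]$. This density is symmetric, continuously differentiable, and has finite Fisher information. Set
$$w_t=-B(B^\top PB)^{-1}\Omega\,(q_t+\xi_t),\qquad f_t=K_*x_t^f+q_t .$$
For a small constant $\delta$, we have $|w_t|\le1$, $|e^f_t|\le\frac12$ and $|q_t|,|\xi_t|\le\frac14$.

**Lemma 5.2.** Let $\hat q_t$ be any function of the information available to the booster when it chooses $u_t$. For $T$ as in Theorem 3.6,
$$\sum_{t\le T/2}\mathbb E|\hat q_t-q_t|^2\ge c\,\varepsilon T.$$

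*Proof.* We first find a probe of some length $t_0\le T/4$ whose offsets $\bar h=\bar u-K_*\bar x$ satisfy
$$|\bar h_{t_0}|\ge c,\qquad\sum_{i\le t_0}\big(|\bar h_i|^2+N|\bar u_i|^2\big)\le C/\varepsilon.\tag{5.2}$$
Since $A+BK_*$ is stable, $K_*v\ne0$ for every eigenvector $v$ of $A$ whose eigenvalue has modulus at least one.

- If $\rho(A)<1$, take $t_0=1$ and a unit vector $\bar u_1$.
- If $\rho(A)=1$, use Lemma 5.1 with $\tau=\lceil N^{1/(2k)}\rceil$ and $t_0=n+k\tau$. The sum in (5.2) is at most $C\tau(1+N\tau^{-2k})\le C\tau$.
- If $Av=\lambda v$ with $|\lambda|>1$, take the least $\tau$ with $|\lambda|^{2\tau}\ge N$. Steer to $\lambda^{-\tau}v$ in $n$ steps and then play zero. The state grows geometrically and reaches $v$ at $t_0=n+\tau+1\le C\log N$. The sum is at most $C$.

Passing to the real or imaginary part, we may take the probe to be real.

Fix $t\in[t_0,T/2]$ and delay the probe so that it ends in round $t$. For $i\le t$, consider the shift
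$$(q_i,\xi_i)\mapsto(q_i+\theta\bar h_i,\ \xi_i-\theta\bar h_i).$$
It leaves $w$ unchanged and changes $f_i$ by $\theta\bar u_i$.

Consider the joint density of $q$, $\xi$ and the answers received before $u_t$ is chosen, given the booster's random seed. Let $U_t$ be its logarithmic derivative along the shift. The booster's requests and $\hat q_t$ are functions of $w$, the answers and the seed, so they are constant along the shift. Integration by parts gives
$$\mathbb E[(\hat q_t-q_t)U_t]=\bar h_t.$$

The prior contributes at most $C\sum_i|\bar h_i|^2$ to $\mathbb EU_t^2$. An answer $\zeta$ on context $i$ adds to $U_t$ the term
$$\sum_{a=1}^m\frac{\bar u_{i,a}(\zeta_a-f_{i,a})}{1-f_{i,a}^2}.$$
Given $q$ and $\xi$, these terms are martingale differences with variance at most $\frac43|\bar u_i|^2$. Let $\nu_i$ be the expected total number of requests on context $i$. Then
$$\mathbb EU_t^2\le C\sum_{i\le t}\big(|\bar h_i|^2+\nu_i|\bar u_i|^2\big).$$

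Now sum over $t$, delaying the probe accordingly. Since $\sum_i\nu_i\le NT$, (5.2) gives $\sum_t\mathbb EU_t^2\le CT/\varepsilon$. There are at least $T/4$ values of $t$, so the Cauchy–Schwarz inequality gives
$$cT\le\Big(\sum_t\mathbb E|\hat q_t-q_t|^2\Big)^{1/2}(CT/\varepsilon)^{1/2}.\qquad∎$$

**From estimation error to regret.** We may assume that the booster's expected cost is at most $2T$, since otherwise its regret exceeds $T$.

Let $h_t=u_t-K_*x_t$. The state $x_t$ is independent of $(q_t,\xi_t)$, the offset $h_t$ is independent of $\xi_t$, and $B^\top Pw_t=-\Omega(q_t+\xi_t)$. Hence (5.1) gives
$$\mathbb E\big[|e_t|^2+|x_{t+1}|_P^2-|x_t|_P^2\big]=V+\mathbb E|h_t-q_t|^2_\Omega,\tag{5.3}$$
where $V=\mathbb E|w_t|_P^2-\mathbb E|q_t|_\Omega^2$ is a constant. The comparator satisfies (5.3) with $h_t=q_t$, so its expected cost is at most $VT$.

For the booster, choose $T'\in(T-\sqrt T,T]$ with $\mathbb E|e_{T'}|^2\le2\sqrt T$. Then $\mathbb E|x_{T'+1}|_P^2\le C\sqrt T$. Summing (5.3) up to $T'$ and applying Lemma 5.2 gives
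$$\mathbb E\sum_{t\le T}|e_t|^2\ge VT+c\,\varepsilon T-C\sqrt T.$$
The last term is absorbed because $T\ge C/\varepsilon^2$. ∎

**The same bound for smooth costs.** Keep the instance, and let $\psi(a)=|a|^2/2$ for $|a|\le1$ and $\psi(a)=|a|-\frac12$ otherwise. Use the costs
$$c_t(x,u)=c\,\psi(u-K_*x-q_t-\xi_t).$$
For small $c$ they belong to the smooth class. They are determined by $w_t$, so they reveal nothing new.

The convex function $a\mapsto\mathbb E\psi(a-\xi_t)-\mathbb E\psi(\xi_t)$ equals $|a|^2/2$ for $|a|\le\frac12$. It is therefore at least $\frac12\min\{|a|^2,\frac14\}$ everywhere. Let $\hat q_t$ be the projection of $h_t$ onto the ball of radius $\frac14$. The expected regret in round $t$ is then at least $c\,\mathbb E|\hat q_t-q_t|^2$, and Lemma 5.2 applies.

This proves the smooth entry for $\rho(A)<1$ and the whole last row of Table 1. The remaining entries are proved in Appendix A.2.

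## 6 Conclusions

For controllable linear systems, boosting from action predictions achieves vanishing average regret as $N$ grows exactly when $\rho(A)\le1$. On the boundary, the largest Jordan block on the unit circle determines the exponent.

A factor $\log N$ remains open for smooth and Lipschitz costs when $k=1$. We have not optimized the polynomial in $N$ that multiplies the weak learner's regret. Our lower bounds use a randomized learner whose predictions need not be values of policies in $\mathcal F$, and more restrictive assumptions on the weak learner may allow faster rates.

## References

[1] N. Agarwal, N. Brukhim, E. Hazan, and Z. Lu. Boosting for dynamical systems. arXiv:1906.08720, 2019. Revised as *Boosting for control of dynamical systems*, ICML, 2020.

[2] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh. Online control with adversarial disturbances. In *ICML*, 2019.

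[3] O. Anava, E. Hazan, and S. Mannor. Online learning for adversaries with memory: price of past mistakes. In *NeurIPS*, 2015.

[4] A. Beygelzimer, E. Hazan, S. Kale, and H. Luo. Online gradient boosting. In *NeurIPS*, 2015.

[5] N. Brukhim and E. Hazan. Online boosting with bandit feedback. In *ALT*, 2021.

[6] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[7] E. Hazan and K. Singh. Boosting for online convex optimization. In *ICML*, 2021.

[8] W. Higgins. A comparison of complementary and Kalman filtering. *IEEE Transactions on Aerospace and Electronic Systems*, 1975.

[9] J. Kivinen, A. Smola, and R. Williamson. Online learning with kernels. *IEEE Transactions on Signal Processing*, 2004.

[10] H. Kwakernaak and R. Sivan. *Linear Optimal Control Systems*. Wiley, 1972.

[11] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher. Block-coordinate Frank–Wolfe optimization for structural SVMs. In *ICML*, 2013.

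[12] G. Noarov and A. Roth. Defensive boosting for online probabilistic forecasting. arXiv:2608.13554, 2026.

[13] C.-F. Pai and Y. Zheng. Online nonstochastic prediction: logarithmic regret via predictive online least squares. arXiv:2605.04364, 2026.

[14] M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.

[15] Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

[16] I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

## A Appendix

### A.1 Proof of Theorem 3.5 for Lipschitz Costs

The costs are now unknown in advance, so the booster learns the filtered-out frequencies online. Take $\eta=\frac12N^{-1/(2k-1)}$ if $k\ge1$, and $\eta=\frac1{2N}$ if $k=0$.

**Offsets.** Write $u_t=Kx_t+h_t$. Since $(A+BK)^n=0$, the point $e_t$ is a fixed linear function of $h_{t-n},\dots,h_t$ and $w_{t-n},\dots,w_{t-1}$.

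For suggestions $y$, let $h^y=y-Kx^y$ and define
$$p(y)=s\,h^y=p(0)+\Phi y,\qquad\Phi=[-K,\ I]\,sW.$$
By Lemma 4.1, $|p_t(y)|\le M$ for some $1\le M\le C_N$. The booster plays $h=p(y)+v$, where $y$ comes from Algorithm 1 and $v$ is a correction defined below.

**A kernel.** On the unit circle, define
$$\kappa(z)=N^{-1/2}\big(1+|\Phi(z)|\big)+\eta^{-1/2}|1-s(z)|^2.$$
Its Fourier coefficients $\kappa_j$ are real and symmetric, and $|\kappa_j|\le\kappa_0$. Moreover,
$$N^{-1/2}\le\kappa_0\le N^{-1/2}(1+\|\Phi\|_1)+C\sqrt\eta.\tag{A.1}$$

Split time into epochs of length $\tau=\lceil\max\{\deg s,\deg\Phi,NM,n+1\}\rceil$, where the last epoch may be shorter. For an epoch $J$, let $\mathcal K_J=(\kappa_{t-i}I_m)_{t,i\in J}$. This matrix is positive definite, and we put $\|v\|_J^2=v^\top\mathcal K_J^{-1}v$.

If $v$ is the restriction to $J$ of a finitely supported sequence with transform $\tilde v$, then
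$$\|v\|_J^2\le\int|\tilde v|^2/\kappa.\tag{A.2}$$
Indeed, for $g$ supported on $J$, Parseval and Cauchy–Schwarz give $\langle g,v\rangle^2\le(g^\top\mathcal K_Jg)\int|\tilde v|^2/\kappa$. Take $g=\mathcal K_J^{-1}v$.

Let $F_J(h)$ be the total cost in epoch $J$, omitting its first $n$ rounds. It is a convex function of the offsets in $J$ alone. Each block of each of its subgradients has norm at most $C$. Its Moreau envelope
$$\tilde F_J(h)=\min_v\Big\{F_J(h+v)+\tfrac12\|v\|_J^2\Big\}$$
is convex and 1-smooth with respect to $\|\cdot\|_J$. Each gradient of $\tilde F_J$ is a subgradient of $F_J$ at some point.

**The correction.** Let $g$ be the subgradient of $F_J$ at the played offsets, obtained by the chain rule from subgradients of the costs. Its block $g_i$ is known by the end of round $i+n$. For $t\in J$, play
$$v_t=-\sum_{i\in J,\ i<t-n}\kappa_{t-i}\,g_i.$$
The pairs with $|t-i|\le n$ contribute at most $C\kappa_0|J|$ to $g^\top\mathcal K_Jg$. Therefore
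$$\langle g,v\rangle\le-\tfrac12g^\top\mathcal K_Jg+C\kappa_0|J|.$$
For every $v^*$ we also have $-\langle g,v^*\rangle\le\frac12g^\top\mathcal K_Jg+\frac12\|v^*\|_J^2$. Add these inequalities, use convexity, and minimize over $v^*$ to obtain
$$F_J(h)\le\tilde F_J(p(y))+C\kappa_0|J|.\tag{A.3}$$

**The suggestions.** Run Algorithm 1 on $\Lambda(y)=\sum_J\tilde F_J(p(y))$, assigning each term to the last round of its epoch. The memory $H=\tau+\deg\Phi$ and the gradient bound $G$ are at most $C_N$.

Changing one $y_t$ affects at most two epochs. By (A.2),
$$\beta\le2\int|\Phi|^2/\kappa\le2\sqrt N\,\|\Phi\|_1\le2N\kappa_0 .$$
The bound on subgradients gives
$$\Lambda(0)-\Lambda(f)\le C\sum_{t\le T}|(\Phi f)_t|\le C\eta^{-k}T\le CNT.$$

To bound $\Lambda(f)$, use $v^*=(1-s)h^f$ in each envelope, so that $p(f)+v^*=h^f$. On an epoch, $v^*$ depends only on $h^f$ in that epoch and the preceding one. Since $|1-s|^2/\kappa\le\sqrt\eta$, inequality (A.2) gives
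$$\sum_J\|v^*\|_J^2\le2\sqrt\eta\sum_{t\le T}|h^f_t|^2\le C\sqrt\eta\,T.$$
Combining these estimates with (A.3) and Theorem 3.3,
$$\mathbb E\sum_JF_J(h)-\sum_JF_J(h^f)\le C(\kappa_0+\sqrt\eta)T+C_NR(T).$$

**The omitted rounds.** There are at most $2nT/\tau$ of them, and each adds at most $|e_t|+|e^f_t|$ to the regret. We always have $|e_t|\le C(M+\kappa_0\tau)$. By Cauchy–Schwarz and admissibility, the terms $|e_t^f|$ sum to at most $T\sqrt{2n/\tau}$. By the choice of $\tau$, the total contribution is at most $C\kappa_0T$.

Finally, (4.1) and (A.1) give
$$\kappa_0+\sqrt\eta\le\begin{cases}CN^{-1/2}&k=0,\\CN^{-1/2}\log N&k=1,\\CN^{-1/(4k-2)}&k\ge2.\end{cases}\qquad∎$$

### A.2 Proof of the Remaining Cases of Theorem 3.6

It remains to treat Lipschitz costs when $\rho(A)<1$, and smooth costs when $\rho(A)=1$. The latter are also Lipschitz.

**The comparator.** Set $w=0$ and split time into $\lfloor T/b\rfloor$ blocks of length $b$. Each block has an independent uniform sign $\theta$, and in it $f$ plays $\theta\bar u_1,\dots,\theta\bar u_b$. In any leftover rounds $f$ plays zero.

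Each block has the same pattern of *test rounds* $\mathcal T$, with unit vectors $a_t$ and numbers $\mu_t\ge\mu$ such that $\langle a_t,e_t^f\rangle=\theta\mu_t$. Let $\bar u_{\max}$ be the largest $|\bar u_t|$ up to the last test round. For a small absolute constant $c_0$, we arrange that
$$Nb\,\bar u_{\max}^2\le c_0.\tag{A.4}$$

- If $\rho(A)<1$, take $b=1$, $\mu=cN^{-1/2}$ and $\bar u_1=(\mu,0,\dots,0)$. Every round is a test round, and $a_t$ selects the first coordinate of the action. For small $c$, stability gives $|e^f_t|\le\frac12$.
- If $\rho(A)=1$, use Lemma 5.1 with $\tau=\lceil CN^{1/(2k-1)}\rceil$. Consider the $\tau$ rounds starting at $n+k\tau$. Either the real or the imaginary part of the probe has norm at least $|v|/\sqrt2$ in at least half of them. Keep that part, and let these rounds form $\mathcal T$. After the $\tau$ rounds, play $Kx$ for $n$ rounds, which returns the state to zero. Scale the resulting trajectory $\bar e$ by a constant so that $|\bar e_t|\le\frac12$, and put $a_t=\bar e_t/|\bar e_t|$. Then $b\le C\tau$, $|\mathcal T|\ge\tau/2$, and $\mu$ is a constant. Condition (A.4) holds because $N\tau^{1-2k}$ is small.

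**The costs.** Costs vanish outside the test rounds. In a test round, draw an independent label $\sigma_t\in\{\pm1\}$ with mean $\gamma\theta$, where $\gamma=\sqrt{c_0/|\mathcal T|}$. Set
$$c_t(e)=\psi_\mu\big(\langle a_t,e\rangle-2\mu_t\sigma_t\big),\qquad\psi_\mu(r)=\begin{cases}|r|&|r|\ge\mu,\\(r^2+\mu^2)/(2\mu)&|r|<\mu.\end{cases}$$
These costs are convex, 1-Lipschitz and $(1/\mu)$-smooth. When $\rho(A)=1$, multiplying them by the constant $\mu$ puts them in the smooth class and changes only the constant in the bound.

**The regret in one round.** The comparator's expected cost is $2\mu_t-\gamma\mu_t$. Let $r_t$ be $\langle a_t,e_t\rangle$ clipped to $[-2\mu_t,2\mu_t]$. Since $\psi_\mu(r)\ge|r|$, the booster pays at least $2\mu_t-\sigma_tr_t$.

Consider the booster's information when it acts in the block's last test round. Let $\mathrm{TV}$ be the total variation distance between its laws under $\theta=1$ and $\theta=-1$. Then
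$$\mathbb E[\sigma_tr_t]=\gamma\,\mathbb E[\theta r_t]\le2\gamma\mu_t\mathrm{TV}.$$
The expected regret in round $t$ is therefore at least $\gamma\mu_t(1-2\,\mathrm{TV})$.

**The information in one block.** Let $\nu$ be the expected number of requests on the block's contexts. Conditioning on either sign at most doubles $\nu$. By the chain rule, the Kullback–Leibler divergence between the two laws is at most an absolute constant times
$$\nu\,\bar u_{\max}^2+|\mathcal T|\gamma^2.$$
The average of $\nu$ over the blocks is at most $2Nb$. By (A.4), the displayed quantity therefore averages at most $3c_0$. For small $c_0$, the inequalities of Pinsker and Jensen bound the average of $\mathrm{TV}$ by $\frac14$.

The expected regret is thus at least
$$\tfrac12\lfloor T/b\rfloor\,|\mathcal T|\,\gamma\mu\ \ge\ c\,T\,\frac{\mu\sqrt{|\mathcal T|}}{b}.$$
This is at least $cTN^{-1/2}$ when $\rho(A)<1$, and at least $cT/\sqrt\tau\ge cTN^{-1/(4k-2)}$ when $\rho(A)=1$. ∎
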